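\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bo}{\operatorname{Bo}}
\newcommand{\eop}{\hfill$\blacksquare$}

\title{Self-organized criticality and recurrent systemic crises in financial networks with imitating entrants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a fixed financial network of $n$ agents who hold risky or less risky portfolios. Agents execute their strategies with a small positive error probability. They are slowly replaced, at a rate of $o(\sqrt n)$ per round, by entrants who sample two agents and copy the more successful one. The finite network is cleared exactly in every round.

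Our first result holds for every network and clearing rule. If the entrants' choice probability obeys a law of large numbers at almost every fixed composition of the population, then in almost all rounds of a long run the conditional drift of the composition, given the entire past, is close to zero. Suppose further that the market has a calm phase and a crisis phase, separated by a jump towards which imitation pushes from both sides. Then the population settles at the jump, and crises become asymptotically independent coin tosses with an explicit probability in $(0,1)$. No common shock or large institution is needed.

We verify the assumptions, on open sets of parameters, for Rogers--Veraart clearing with any positive default cost on well diversified networks, and for fixed-loss contagion on sparse random graphs. In the sparse case, default avalanches in calm rounds follow the critical $k^{-3/2}$ law. Thus imitation, which averts systemic risk in the model of Saha and Kavitha, can also make it permanent.
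\end{abstract}

\noindent\textbf{Keywords:} Systemic risk, Financial network, Replicator dynamics, Self-organized criticality, Default cascade.

\noindent\textbf{JEL Classification:} C73, G01, G21.

\section{Introduction}

Financial institutions are tied together by their debts, so a loss at one of them can travel to its creditors and beyond. For given balance sheets this transmission has been studied in depth (\cite{AOT,ACM,EN,GK,RV}). But balance sheets are chosen, often by copying whoever has recently done well. Does such learning keep a network away from systemic crises?

Saha and Kavitha \cite{SK} posed this question in evolutionary terms. Their agents choose between a risky and a less risky strategy by comparing sampled returns. They replace the clearing vector by its large-network limit and obtain an ordinary differential equation (ODE) with a discontinuous right-hand side. Their analysis and simulations indicate that the population avoids the regime in which most agents default. They also conjecture that, with unreliable observations, it can come to rest at the discontinuity. This raises the question we take up. At a discontinuity the large-network limit no longer determines the outcome of a round. What does the actual network do there, if the discontinuity is the onset of a default cascade?

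We keep the rule by which entrants choose in \cite{SK}, but work with the finite network itself. The network is fixed, and agents keep their positions and strategies until they are replaced. The state is therefore a vector in $\{0,1\}^n$, which becomes correlated with the network. Two restrictions apply throughout: strategies are executed with a small positive error probability, and $o(\sqrt n)$ agents are replaced per round on average.

Theorem~\ref{thm:tuning} needs no assumption on the network or the clearing rule. It bounds the mean square of the conditional drift of the population by a variance computed in a \emph{single} round with independent portfolios. This variance is averaged over compositions, so it is small even when the law of large numbers fails at a critical composition.

Theorem~\ref{thm:crises} treats markets with two phases, calm and crisis, where the risky share tends to grow in the first and to shrink in the second. The population then locates the critical composition so accurately that the probability of a crisis, \emph{given the network, all current strategies and the whole history}, converges to a constant $\pi^*\in(0,1)$. Crises recur, are asymptotically independent, and have no early warning signal. The restriction on turnover is needed: with much faster turnover, many rounds can become predictable.

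Theorem~\ref{thm:networks} verifies these hypotheses for two standard contagion models, under explicit conditions on the shocks which hold on open sets of parameters. On sparse random graphs it also gives the avalanche law with exponent $3/2$. In our examples, as the error probability tends to zero, $\pi^*$ is unaffected by a moderate capital buffer in the first model and by the mean degree in the second.

The idea that economies drive themselves to a critical point goes back to Bak, Chen, Scheinkman and Woodford \cite{BCSW}; Bouchaud \cite{Bou} surveys it, including its version for financial contagion. The closest economic result known to us is that of Elliott, Golub and Leduc \cite{EGL}. They show that equilibrium investment can place a continuum supply network exactly at a discontinuity. Output there is deterministic, and a collapse needs a small aggregate shock. Cont and De \cite{CD} obtain common jumps from independent heavy-tailed shocks, in a model where one default inflicts a non-vanishing loss on all firms. In physics, feedback towards a discontinuous transition is called self-organized bistability \cite{SBVM}, and selection towards criticality is studied by simulation and branching arguments in \cite{LFCL}. Rigorous self-organized criticality is known for particular models, such as those of \cite{CF,RT}.

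The value $\pi^*$ is the weight in Filippov's rule for sliding motion \cite{Fil}, and differential inclusion limits such as \cite{GG} describe it as a time average. A time average cannot distinguish random crises from a predictable alternation of booms and busts. The main point of this paper is the round-by-round statement, on a fixed network. Its proof rests on a comparison of the adaptively evolved population with a product measure (Lemma~\ref{lem:dom}), and needs no finite-size scaling theory of the cascade.

\textbf{Organization:} Section~\ref{sec:model} describes the model, and Section~\ref{sec:approx} approximates a single round. Section~\ref{sec:dyn} analyses the dynamics on an arbitrary network, and Section~\ref{sec:limit} identifies the limit. Section~\ref{sec:cases} contains two case studies. The proofs are in the Appendix.

\section{Finance Network}\label{sec:model}

The network has $n$ positions, and time runs in rounds $t=0,1,\dots$. A bar denotes the average of the coordinates of a vector. A scalar added to a vector is added to each coordinate.

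\textbf{Two strategies:} The agent at position $i$ has strategy $\sigma_i(t)\in\{0,1\}$, where $1$ means risky and $0$ means less risky. The initial strategies are arbitrary. Fix an error probability $\eta\in(0,1/4]$ and put $\kappa=1-2\eta$. The portfolio $\tau_i(t)\in\{0,1\}$ which the agent actually holds differs from $\sigma_i(t)$ with probability $\eta$, independently over agents and rounds. It is thus risky with probability
\[
\theta_i(t)=\eta+\kappa\sigma_i(t).
\]

\textbf{The market:} A \emph{market} is any probability kernel that turns the portfolio vector $\tau$ into an \emph{outcome}. The outcome records $\tau$, the shocks, the payments and the returns $R_i$. The same kernel is used in every round, with fresh randomness. The market may itself be random, as when it is built on a random graph. In that case it is drawn once, before round $0$.

\textbf{Entrants:} After each round, every position is vacated with probability $\lambda\in(0,1]$, independently, and filled by an entrant. Given the outcome, entrants independently adopt the risky strategy with a probability $A\in[0,1]$ that is a function of the outcome.

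Our main example is the \emph{imitation rule} of \cite{SK}. The entrant samples two agents uniformly and independently, and adopts the portfolio with the higher return. Ties between different portfolios go to the less risky one. This gives
\begin{equation}\label{eq:A}
A=\bar\tau^2+\frac{2}{n^2}\sum_{i,j}\tau_i(1-\tau_j)1_{\{R_i>R_j\}}.
\end{equation}
Theorems~\ref{thm:tuning} and~\ref{thm:crises} allow any function $A$.

\textbf{Returns and clearing vectors:} We shall apply the general results to two markets. In both, $K_i$ is the external return of agent $i$ net of senior debt. It equals a constant $k_s>0$ for a less risky portfolio. For risky portfolios the $K_i$ are i.i.d.\ with law $\mu$, and $K$ denotes a variable with this law. The equity invested in the two portfolios is $w_0,w_1>0$, and $R_i$ is the gross return on equity. As in \cite{SK}, only risky agents default.

\medskip\noindent\textbf{N.1 (Diversified network with default costs).} Agent $i$ has a claim $yW_{ij}$ on agent $j$, where $y>0$ and $W$ is a deterministic doubly stochastic matrix. We assume
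\[
\Delta_n:=\|W-n^{-1}\mathbf 1\mathbf 1^{\top}\|_{2\to2}\to0 .
\]
This covers the complete network and spectral expanders whose degree grows arbitrarily slowly. Let $k_s>y$. Following Rogers and Veraart \cite{RV}, a defaulting agent pays only a fraction $\rho\in[0,1]$ of its available funds. The clearing vector is the greatest solution of
\[
X_i=\begin{cases}y,& Z_i\ge y,\\ \rho Z_i^+,& Z_i<y,\end{cases}
\qquad Z_i=K_i+\sum_jW_{ij}X_j .
\]
The case $\rho=1$ is Eisenberg--Noe clearing \cite{EN}. The returns are $R_i=(Z_i-y)^+/w_{\tau_i}$, and the aggregate loss is $L=y-\bar X$.

\medskip\noindent\textbf{N.2 (Sparse network with fixed losses).} Fix $D>0$. Agent $i$ has lent to agent $j$ if $I_{ij}=1$, where the $I_{ij}$, $1\le i,j\le n$, are i.i.d.\ Bernoulli$(D/n)$ and are drawn once. (Loops have no effect.) Each default costs each lender one unit, as in \cite{ACM,GK}. Let $N_i$ be the number of defaulted borrowers of $i$. A risky agent defaults if $N_i>K_i$, and we take the smallest default set consistent with this rule. Less risky agents always repay, their owners covering any shortfall. The returns are $R_i=(K_i-N_i)^+/w_{\tau_i}$, and the aggregate loss $L$ is the fraction of agents that default. Here we put $y=1$, so that $L\in[0,y]$ in both markets.

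\section{Asymptotic approximation}\label{sec:approx}

Let $P_\theta$ be the law of a single round in which the $\tau_i$ are independent Bernoulli$(\theta_i)$. We write $P_p$ when all $\theta_i$ equal $p$, and put $J=[\eta/2,1-\eta/2]$.

\begin{definition}
A sequence of single-round events $B_n$ is \emph{negligible} if $\sqrt n\,\sup_{p\in J}P_p(B_n)\to0$. For a random market, $P_p(B_n)$ is here averaged over the market.
\end{definition}

Two functions of the aggregate loss $s$ describe a large network: the expected loss $f(s)$ passed on by a risky agent, and the probability $q(s)$ that a risky agent earns more than a less risky one. In \textbf{N.1}, put
\[
\phi(z)=\min\{y,(1-\rho)y+\rho z\}1_{\{z>0\}},\qquad \psi(s)=s+\frac{w_1}{w_0}(k_s-s),
\]
and define
\[
f(s)=E\,\phi(s-K),\qquad q(s)=P(K>\psi(s)).
\]
In \textbf{N.2}, let $N,N'$ be Poisson$(Ds)$, with $N,N',K$ independent, and define
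\[
f(s)=P(N>K),\qquad q(s)=P\big((K-N)^+/w_1>(k_s-N')^+/w_0\big).
\]
With a risky share $x$, the limiting fixed point equation is $s=xf(s)$. Equivalently, $H(s)=x$, where $H(s)=s/f(s)$. We use two conditions.

\begin{itemize}
\item[\textbf{B.1}] (\emph{The loss jumps.}) We have $f(0)>0$, and there are $0<s_0<s_1<s_2\le y$ and $x_c\in(0,1)$ with the following properties. The function $H$ is continuous and strictly increasing on each of $[0,s_0]$ and $[s_1,s_2]$. It maps these intervals onto $[0,x_c]$ and $[x_c,1]$ respectively, and $H<x_c$ on $(s_0,s_1)$.
\item[\textbf{B.2}] (\emph{Risk usually wins before the jump.}) We have $q>1/2$ on $[0,s_0]$ and $q<1/2$ on $[s_1,s_2]$. In \textbf{N.1}, also $P(K=\psi(s))=0$ for $s$ in these intervals.
\end{itemize}

Let $s^0:[0,x_c]\to[0,s_0]$ and $s^1:[x_c,1]\to[s_1,s_2]$ be the two inverse branches of $H$. Define the continuous functions
\begin{equation}\label{eq:c}
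c_\chi(x)=x^2+2x(1-x)\,q(s^\chi(x)),\qquad \chi\in\{0,1\}.
\end{equation}

\begin{lemma}\label{lem:static}
Consider \textbf{N.1} or \textbf{N.2} with the rule \eqref{eq:A}, and assume \textbf{B.1} and \textbf{B.2}. For every $\varepsilon>0$, the event that $(\bar\tau,L,A)$ is at distance more than $\varepsilon$ from both curves $x\mapsto(x,s^\chi(x),c_\chi(x))$, $\chi\in\{0,1\}$, is negligible.
\end{lemma}

So at every fixed composition other than $x_c$, the aggregate outcome is asymptotically deterministic. At $x_c$, the lemma does not say which branch is selected.

\section{Replicator dynamics on an arbitrary network}\label{sec:dyn}

In this section the market and the function $A$ are arbitrary. If the market is random, we condition on it.

Let $\F_t$ be generated by the market, the strategies up to round $t$, and the outcomes of all earlier rounds. Let $\G_t$ contain in addition the outcome of round $t$. For a function $g$ on $\{0,1\}^n$, write $g(\theta)=E_\theta\,g(\tau)$. This is a polynomial of degree at most one in each $\theta_i$, the multilinear extension of $g$.

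\textbf{Dynamics:} Let $A_t$ be the value of $A$ in round $t$, and define
\[
a(\tau)=E[A\mid\tau],\qquad C_t=E[A_t\mid\F_t]=a(\theta(t)).
\]
We track the composition through
\begin{equation}\label{eq:m}
m_0=\bar\sigma(0),\qquad m_{t+1}=m_t+\lambda(A_t-m_t).
\end{equation}
Its conditional drift is $\lambda(C_t-m_t)$. The only feature of the market that enters our bound is
\[
v=\int_J\sqrt{\Var_p(a)}\,dp .
\]
For a sequence of markets, $v\to0$ whenever $\Var_p(A)\to0$ for almost every $p$.

\begin{theorem}[Self-tuning]\label{thm:tuning}
For every market, every rule $A$, every initial state and every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}E\,(C_t-m_t)^2\le\frac{24v+10\lambda\sqrt n}{\eta}+\frac{5+\log(4n/\eta)}{\lambda T}.
\end{equation}
Moreover, $E(\bar\sigma(t)-m_t)^2\le1/n$ for all $t$.
\end{theorem}

\textbf{Remarks:} i) Without the square, the left side of \eqref{eq:main} telescopes. With the square, the bound excludes a predictable alternation between rounds of positive and negative drift.

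ii) The term $v$ cannot be dropped. Take $A=1-\tau_1$, so that one institution decides the outcome, and let $\lambda$ be small. Over $\lfloor1/(4\lambda)\rfloor$ rounds, $C_t$ changes by $\kappa\ge1/2$ with probability bounded below, while $m_t$ changes by at most $1/4$.

\medskip
\textbf{Analysis:} The difficulty is that $A_t$ depends on which positions are risky. The feedback could therefore steer the population into configurations that a product measure almost never produces. The next two lemmas limit this effect. Put
\[
x_t=\eta+\kappa m_t,\qquad \zeta(t)=\theta(t)-x_t,\qquad t_0=\lceil\lambda^{-1}\log(4n/\eta)\rceil .
\]

\begin{lemma}[Domination]\label{lem:dom}
Let $t\ge t_0$, $p\in J$ and $1\le\alpha\le1+\eta/2$. On the event $\{|p-x_t|\le\eta/2\}$ we have $p+\alpha\zeta(t)\in[0,1]^n$. For every $g:\{0,1\}^n\to[0,\infty)$,
\[
E\Big[g\big(p+\alpha\zeta(t)\big)1_{\{|p-x_t|\le\eta/2\}}\Big]\le2E_p\,g .
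\]
\end{lemma}

Thus, once the population is recentred at a deterministic composition $p$, it is dominated by an independent population. The constant does not depend on $n$. Returning to the true composition costs a factor of order $\sqrt n$.

\begin{lemma}[Transfer]\label{lem:transfer}
For $t\ge t_0$, $|z|\le\eta/4$ and every single-round event $B$,
\[
E\Big[P_{\theta(t)+z}(B)^{3/2}\Big]\le\frac{8\sqrt n}{\eta}\int_JP_p(B)\,dp .
\]
In particular, negligible events have vanishing probability under the dynamics, uniformly in $t\ge t_0$.
\end{lemma}

\section{Limit points and recurrent crises}\label{sec:limit}

Now consider a sequence of markets, with $\eta$ fixed and
\begin{equation}\label{eq:regime}
n\to\infty,\qquad\lambda\sqrt n\to0,\qquad\lambda T/\log n\to\infty .
\end{equation}
Each outcome is labelled calm $(\chi=0)$ or crisis $(\chi=1)$. The best forecast of a crisis in round $t$ is
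\[
\pi_t=P(\chi_t=1\mid\F_t).
\]
Put $m(x)=(x-\eta)/\kappa$. Our assumptions concern a single round only.

\begin{itemize}
\item[\textbf{A.1}] (\emph{Two phases.}) There are $x_c\in(\eta,1-\eta)$ and continuous functions $c_0$ on $[0,x_c]$ and $c_1$ on $[x_c,1]$ with the following property. For every $\varepsilon>0$, the event that $(\bar\tau,A,\chi)$ is at distance more than $\varepsilon$ from
\[
\Gamma=\{(x,c_0(x),0):x\le x_c\}\cup\{(x,c_1(x),1):x\ge x_c\}
\]
is negligible.
\item[\textbf{A.2}] (\emph{Restoring drift.}) With $h_\chi(x)=c_\chi(x)-m(x)$, we have $h_0>0$ on $[\eta,x_c]$ and $h_1<0$ on $[x_c,1-\eta]$.
\end{itemize}

\begin{theorem}[Recurrent, unpredictable crises]\label{thm:crises}
Assume \textbf{A.1}, \textbf{A.2} and \eqref{eq:regime}, with arbitrary initial strategies. Let $t$ be uniform on $\{0,\dots,T-1\}$ and independent of everything else. Put
\[
\pi^*=\frac{h_0(x_c)}{h_0(x_c)-h_1(x_c)}\in(0,1).
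\]
The following limits hold in probability.
\begin{itemize}
\item[a)] $\bar\tau(t)\to x_c$ and $\pi_t\to\pi^*$.
\item[b)] For every fixed $k$, the conditional law of $(\chi_t,\dots,\chi_{t+k-1})$ given $\F_t$ converges to that of $k$ independent Bernoulli$(\pi^*)$ variables. The fraction of crises among the first $T$ rounds converges to $\pi^*$.
\item[c)] For every fixed $z\in(0,\eta/4]$, we have $P_{\theta(t)+z}(\chi=1)\to1$ and $P_{\theta(t)-z}(\chi=1)\to0$.
\end{itemize}
\end{theorem}

\textbf{Remarks:} i) By (a), an observer who knows the network and every agent's strategy asymptotically forecasts no better than the constant $\pi^*$. By (c), an arbitrarily small unexpected shift in risk taking makes a crisis almost certain.

ii) The scale $\sqrt n$ in \eqref{eq:regime} cannot be improved. Take $\chi=1_{\{\bar\tau>1/2\}}$ and $A=1-\chi$, which satisfy \textbf{A.1} and \textbf{A.2}. Let $\lambda\to0$ and $\lambda\sqrt n\to\infty$. By Chebyshev's inequality, $\pi_t\in[\varepsilon,1-\varepsilon]$ forces $|\bar\theta(t)-1/2|\le(4\varepsilon n)^{-1/2}$. The next turnover then moves $\bar\theta$ by
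\[
\pm\kappa\lambda\big(\tfrac12+o(1)\big)+O_P\big(\sqrt{\lambda/n}\big),
\]
which is much larger than $n^{-1/2}$. Hence every uncertain round is, with high probability, followed by a predictable one.

\medskip
\textbf{The two financial networks:} In \textbf{N.1} and \textbf{N.2}, call a round a crisis if $L>(s_0+s_1)/2$.

In \textbf{N.2} we also measure how far one further failure would spread. After clearing, force one solvent agent $j$ to default. Its \emph{avalanche size} $S_j$ is the number of new defaults, including $j$. Let $Q_k$ be the fraction of solvent agents with $S_j=k$ (zero if there are no solvent agents).

\begin{theorem}[Self-organized criticality]\label{thm:networks}
Consider \textbf{N.1} or \textbf{N.2} with the imitation rule \eqref{eq:A}, and assume \textbf{B.1} and \textbf{B.2}. There is $\eta_0>0$ such that the following hold for each fixed $\eta\in(0,\eta_0]$, under \eqref{eq:regime} and with $t$ as in Theorem~\ref{thm:crises}.
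\begin{itemize}
\item[a)] All conclusions of Theorem~\ref{thm:crises} hold. With $q_0=q(s_0)$ and $q_1=q(s_1)$,
\begin{equation}\label{eq:pi}
\pi^*=\frac{q_0-\frac12}{q_0-q_1}+\frac{\eta(1-2x_c)}{2\kappa\,x_c(1-x_c)(q_0-q_1)} .
\end{equation}
The aggregate loss satisfies $L_t-s_{\chi_t}\to0$ in probability.
\item[b)] In \textbf{N.2}, for every fixed $k\ge1$ and conditionally on round $t$ being calm,
\[
Q_k(t)\to\frac{e^{-k}k^{k-1}}{k!}\quad\text{in probability}.
\]
The limit is asymptotic to $(2\pi)^{-1/2}k^{-3/2}$ as $k\to\infty$.
\end{itemize}
\end{theorem}

The shocks are independent and each agent is small, yet the aggregate loss remains random in the limit. In \textbf{N.2}, calm rounds have reproduction number exactly one, although no parameter has been tuned.

\section{Case studies}\label{sec:cases}

We now show that \textbf{B.1} and \textbf{B.2} hold on open sets of parameters. The examples illustrate the theorems and are not calibrations.

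\textbf{Any positive default cost:} In \textbf{N.1}, let $\rho<1$ and put $\gamma=(1-\rho)y$. Let $K$ take the values $k_d<0<k_m<k_u$ with positive probabilities $\delta_d,\delta_m,\delta$. Assume
\begin{equation}\label{eq:ex}
\begin{gathered}
\delta>\frac12,\qquad x_c:=\frac{k_m}{\delta_d\,\phi(k_m-k_d)}<1,\qquad k_u-k_m<x_c\delta_m\gamma,\\
k_m<\psi(s)<k_u\quad\text{for } s=0 \text{ and } s=k_m .
\end{gathered}
\end{equation}

On $[0,k_m]$, the function $f(s)=\delta_d\phi(s-k_d)$ is positive and concave. So $H$ increases strictly there, from $0$ to $x_c$. On $(k_m,k_u]$ we have $x_cf(s)\ge k_m+x_c\delta_m\gamma>k_u\ge s$, so $H<x_c$; this also gives $k_u<y$.

On $(k_u,y]$, the function $f$ is $\rho$-Lipschitz. Hence $x_cf(s)-s$ and $f(s)-s$ decrease strictly there and have unique zeros $s_1<s_2$. On $[s_1,s_2]$ we have $f(s)\ge s>\rho s$, so $H$ is strictly increasing. This proves \textbf{B.1} with $s_0=k_m$.

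Since $\psi$ is affine, $q=\delta$ on $[0,s_0]$. On $[s_1,s_2]$ we have $\psi(s)>s>k_u$, so $q=0$. This proves \textbf{B.2}, and \eqref{eq:pi} gives
\[
\lim_{\eta\to0}\pi^*=1-\frac1{2\delta}.
\]
Because $s_1>k_u$, all but $o(n)$ risky agents default in a crisis (see \eqref{eq:spectral}).

The conditions \eqref{eq:ex} are open, and they can be met for every $\rho<1$. For example, take
\[
(\delta_d,\delta_m,\delta)=(0.02,\,0.18,\,0.8),\quad k_m=-k_d=0.015\gamma,\quad k_u=5k_m,\quad \frac{w_1}{w_0}=\frac{2k_m}{k_s}.
\]
Then $0.72<x_c\le0.75$. For small $\eta$, more than $70\%$ of all agents default in about three rounds out of eight.

Now add the same capital buffer to $k_d$, $k_m$ and $k_u$, keeping \eqref{eq:ex} valid. The limiting crisis probability is unchanged. But $x_c$ increases, so each crisis brings down \emph{more} agents.

\textbf{Binomial shocks on a sparse network:} In \textbf{N.2}, let $K=k_u\in(1,2)$ with probability $\delta$, and $K=k_d<0$ otherwise. Assume $k_u/w_1>k_s/w_0$. In terms of $z=Ds$,
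\[
f=1-\delta e^{-z}(1+z),\qquad\delta e^{-z}\le q\le\delta e^{-z}(1+z).
\]
The derivative of $z/f$ has the sign of $1-\delta e^{-z}(1+z+z^2)$. The function $e^{-z}(1+z+z^2)$ increases from $1$ to $3/e$ on $[0,1]$ and then decreases to $0$.

Let $e/3<\delta<1$. Then $z/f$ rises to a local maximum $D_0$ at some $z_0<1$, falls, and then increases to infinity. It regains the value $D_0$ at some $z_1>1$. So \textbf{B.1} holds for every $D>D_0$, with $x_c=D_0/D$.

As $\delta\uparrow1$ we have $z_0\to0$ and $D_0=e^{z_0}/(\delta z_0)\to\infty$. Also $z_1\ge(1-2/e)D_0\to\infty$. Hence \textbf{B.2} holds for all $\delta$ close enough to $1$.

The points $z_0,z_1$ do not depend on $D$, so neither does $\lim_{\eta\to0}\pi^*$. This limit tends to $1/2$ as $\delta\uparrow1$. Making individual failures rare therefore does not make crises rare in these networks.

\textbf{When is the crisis averted?} Our balance sheets differ from those of \cite{SK}, so there is no conflict with the results there. But two features of that model each exclude our mechanism in \textbf{N.1}.

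First, with frictionless clearing $(\rho=1)$, the map $s\mapsto xf(s)$ is a contraction for $x<1$. So \textbf{B.1} fails.

Second, with binomial shocks $k_d<0<k_u$, the loss cannot jump before it reaches $k_u$. By then $q=0$, so \textbf{B.2} fails. In that case the comparison of returns warns the entrants in time. In the two case studies above, the cascade becomes possible while most risky agents are still ahead.

\section{Conclusions}

With small execution errors and slow turnover, imitation drives the conditional drift of the population to zero on any network that obeys a law of large numbers at almost every composition. In a two-phase market with restoring drift, no deterministic outcome can achieve this. The network instead settles where the crisis probability balances the two phases. Crises then recur without warning, and on sparse networks the calm rounds between them are critical.

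The proof uses that an entrant's choice does not depend on the position it fills. Revision based on an agent's own return, growing networks, and more than two strategies are not covered here.

\appendix
\section{Appendix}

\subsection{Proofs for the dynamics}

Put $r=1-\lambda$. Given $\G_t$, the variables $\sigma_i(t+1)$ are independent, with means $r\sigma_i(t)+\lambda A_t$, and $m_{t+1}$ is known. Since $\zeta(t)=\kappa(\sigma(t)-m_t)$, the $\zeta_i(t+1)$ are conditionally independent with means $r\zeta_i(t)$. Hence, for every multilinear $F$ with bounded $\G_t$-measurable coefficients,
\begin{equation}\label{eq:noise}
E[F(\zeta(t+1))\mid\G_t]=F(r\zeta(t)).
\end{equation}
This is the familiar action of the noise operator on multilinear polynomials (see \cite{OD}). The feedback has been absorbed into $m_t$.

We also need a derivative bound. Let $g:\{0,1\}^n\to[0,1]$ and $\theta\in J^n$. The derivative of $g(\theta+z)$ at $z=0$ equals $E_\theta[g\,\Sigma]$, where
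\[
\Sigma=\sum_i\frac{\tau_i-\theta_i}{\theta_i(1-\theta_i)},\qquad E_\theta\Sigma^2=\sum_i\frac1{\theta_i(1-\theta_i)}\le\frac{4n}\eta .
\]
The Cauchy--Schwarz inequality and $\eta\le1/4$ give
\begin{equation}\label{eq:deriv}
\Big|\frac{d}{dz}g(\theta+z)\big|_{z=0}\Big|\le2\sqrt{n\,g(\theta)/\eta}\le\frac{\sqrt n}{\eta}.
\end{equation}

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:dom}:} Fix $t\ge t_0$. For $0\le l\le t$, put $\beta_l=\alpha\kappa r^{t-l}$ and
\[
\Omega_l=\{\beta_lm_l\le p,\ \ \beta_l(1-m_l)\le1-p\},\qquad
Y_l=g\big(p+\alpha r^{t-l}\zeta(l)\big)1_{\Omega_l}.
\]
The coordinates of the argument of $g$ are $p+\beta_l(\sigma_i(l)-m_l)$. On $\Omega_l$ they lie in $[0,1]$, so $Y_l\ge0$.

By \eqref{eq:m}, we have $m_{l+1}\ge rm_l$ and $1-m_{l+1}\ge r(1-m_l)$. Therefore $\Omega_{l+1}\subset\Omega_l$. Also $\Omega_{l+1}\in\G_l$, so \eqref{eq:noise} gives
\[
E[Y_{l+1}\mid\G_l]=g\big(p+\alpha r^{t-l}\zeta(l)\big)1_{\Omega_{l+1}}\le Y_l .
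\]
Hence $EY_t\le EY_0$.

We have $\alpha\kappa\le\kappa+\eta/2\le1$, so $\beta_0\le r^t\le\eta/(4n)$. Since $p$ and $1-p$ are at least $\eta/2$, the product measure with parameter $p+\alpha r^t\zeta(0)$ has density at most $(1+1/(2n))^n\le2$ with respect to $P_p$. Thus $Y_0\le2E_p\,g$.

Finally, suppose $|p-x_t|\le\eta/2$. Then
\[
p\ge\kappa m_t+\eta/2\ge\alpha\kappa m_t,\qquad 1-p\ge\kappa(1-m_t)+\eta/2\ge\alpha\kappa(1-m_t).
\]
So this event is contained in $\Omega_t$, which proves both claims.\eop

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:transfer}:} Let $g(\tau)=P(B\mid\tau)$. For $|p-x_t|\le\eta/2$, put $G(p)=g(p+\zeta(t))$. The argument lies in $J^n$, so by \eqref{eq:deriv} the function $\sqrt G$ is $\sqrt{n/\eta}$-Lipschitz.

Let $G_0=G(x_t+z)=P_{\theta(t)+z}(B)$ and $\varsigma=(\eta/4)\sqrt{G_0/n}\le\eta/4$. For $|p-x_t-z|\le\varsigma$ we get $\sqrt{G(p)}\ge(1-\sqrt\eta/4)\sqrt{G_0}$, and so $G(p)\ge G_0/2$. Therefore
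\[
\frac{\eta}{4\sqrt n}\,G_0^{3/2}=\varsigma G_0\le\int_Jg(p+\zeta(t))1_{\{|p-x_t|\le\eta/2\}}\,dp .
\]
Take expectations and apply Lemma~\ref{lem:dom} with $\alpha=1$. For a random market, average the resulting inequality over the market.\eop

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:tuning}:} Each $\sigma_i$ changes with conditional probability at most $\lambda$. So, given $\G_t$, the variable $\bar\sigma(t+1)-m_{t+1}$ has mean $r(\bar\sigma(t)-m_t)$ and variance at most $\lambda/n$. Induction gives $E(\bar\sigma(t)-m_t)^2\le1/n$.

Put $d_t=C_t-m_t$, so that $|d_t|\le1$. If $\lambda>\eta/4$, the right side of \eqref{eq:main} exceeds $1$. We may therefore assume $\lambda\le\eta/4$. By \eqref{eq:m},
\begin{equation}\label{eq:step}
|x_{t+1}-x_t|\le\lambda,\qquad E[x_{t+1}-x_t\mid\F_t]=\kappa\lambda d_t .
\end{equation}

\textbf{Step 1: two estimates at a fixed composition.} Define
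\[
u(p,\zeta)=a(p+\zeta)-E_p\,a .
\]
Fix $p\in J$ and $t\ge t_0$, and let $\mathcal I=\{|p-x_t|\le\eta/2\}$. For $\theta\in[0,1]^n$ we have $|g(\theta)|\le E_\theta|g|$. So Lemma~\ref{lem:dom}, applied to $|a-E_pa|$ with $\alpha=1$, gives
\begin{equation}\label{eq:u1}
E\big[|u(p,\zeta(t))|1_{\mathcal I}\big]\le2\sqrt{\Var_p(a)}.
\end{equation}

Next expand $a(p+\zeta)=\sum_{S\subset\{1,\dots,n\}}\hat a_S\prod_{i\in S}\zeta_i$. The functions $\prod_{i\in S}(\tau_i-p)$ are orthogonal under $P_p$, so
\[
\Var_p(a)=\sum_{S\ne\emptyset}\hat a_S^2\,(p(1-p))^{|S|}.
\]
Take $\alpha=1+\eta/2$, and define a multilinear function $\tilde a$ by
\[
\tilde a(p+\zeta)=\sum_{S\neq\emptyset}(1-r^{|S|})\,\alpha^{-|S|}\,\hat a_S\prod_{i\in S}\zeta_i .
\]
Then $u(p,\zeta)-u(p,r\zeta)=\tilde a(p+\alpha\zeta)$. For $j\ge1$,
\[
(1-r^j)\alpha^{-j}\le\frac{\lambda j}{1+j\eta/2}\le\frac{2\lambda}\eta .
\]
By orthogonality, $E_p|\tilde a|\le(2\lambda/\eta)\sqrt{\Var_p(a)}$. Lemma~\ref{lem:dom}, applied to $|\tilde a|$, now gives
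\begin{equation}\label{eq:u2}
E\big[|u(p,\zeta(t))-u(p,r\zeta(t))|1_{\mathcal I}\big]\le\frac{4\lambda}{\eta}\sqrt{\Var_p(a)}.
\end{equation}

\textbf{Step 2: a potential.} Put $b=\eta/4$, recall that $m(x)=(x-\eta)/\kappa$, and define
\[
U(x,\zeta)=\int_\eta^x\big(E_p\,a-m(p)\big)\,dp+\int_{x-b}^x\Big(1-\frac{x-p}{b}\Big)u(p,\zeta)\,dp .
\]
This function is multilinear in $\zeta$. Its derivatives in $x$ are
\begin{align*}
\partial_xU&=a(x+\zeta)-m(x)-\frac1b\int_{x-b}^xu(p,\zeta)\,dp,\\
\partial_x^2U&=\frac d{dx}a(x+\zeta)-\frac1\kappa-\frac{u(x,\zeta)-u(x-b,\zeta)}{b}.
\end{align*}

Let $\zeta=\zeta(t)$ and $|x-x_t|\le\lambda$. Every $p\in[x-b,x]$ then satisfies $|p-x_t|\le\eta/2$. So $p+\zeta\in J^n$ and $|u(p,\zeta)|\le1$. With \eqref{eq:deriv}, this gives
\[
|\partial_x^2U(x,\zeta)|\le\frac{\sqrt n}\eta+2+\frac8\eta\le\frac{10\sqrt n}\eta .
\]
It also shows that $U_t:=U(x_t,\zeta(t))$ satisfies $|U_t|\le\kappa+b/2\le1$. Finally,
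\[
\partial_xU(x_t,\zeta(t))=d_t-\bar u_t,\qquad\text{where }\ \bar u_t=\frac1b\int_{x_t-b}^{x_t}u(p,\zeta(t))\,dp .
\]
The variable $\bar u_t$ is $\F_t$-measurable. Integrating \eqref{eq:u1} over $p\in J$ gives $E|\bar u_t|\le8v/\eta$ for $t\ge t_0$.

\textbf{Step 3: the increment of the potential.} Let $t\ge t_0$. By \eqref{eq:noise},
\[
E[U_{t+1}\mid\G_t]=U(x_{t+1},r\zeta(t)).
\]
Every $p\in[x_{t+1}-b,x_{t+1}]$ is within $\eta/2$ of $x_t$. So integrating \eqref{eq:u2} over $p\in J$ gives
\[
E\,\big|U(x_{t+1},r\zeta(t))-U(x_{t+1},\zeta(t))\big|\le4\lambda v/\eta .
\]
By Taylor's formula and \eqref{eq:step},
\[
E\big[U(x_{t+1},\zeta(t))-U_t\big]\ge\kappa\lambda\,E\big[d_t(d_t-\bar u_t)\big]-5\lambda^2\sqrt n/\eta .
\]
Combining these bounds and using $\kappa\ge1/2$,
\[
EU_{t+1}-EU_t\ge\frac\lambda2\,Ed_t^2-\frac\lambda\eta\big(12v+5\lambda\sqrt n\big).
\]
Sum over $t_0\le t<T$ and use $|U_t|\le1$:
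\[
\sum_{t_0\le t<T}Ed_t^2\le\frac4\lambda+T\,\frac{24v+10\lambda\sqrt n}{\eta}.
\]
The rounds $t<t_0$ contribute at most $t_0\le(1+\log(4n/\eta))/\lambda$. This proves \eqref{eq:main}.\eop

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:crises}:} Fix $p\in J\setminus\{x_c\}$. Under $P_p$ we have $\bar\tau\to p$. So by \textbf{A.1}, $A$ converges in probability to a constant $c$, equal to $c_0(p)$ or $c_1(p)$. Since $\Var_p(a)\le E_p(A-c)^2$, dominated convergence gives $v\to0$, in expectation over the market.

Theorem~\ref{thm:tuning} and \eqref{eq:regime} now show that $d_t=C_t-m_t\to0$ in $L^2$ at the random round $t$. They also give $\bar\theta(t)-x_t\to0$, and hence $\bar\tau(t)-x_t\to0$, in $L^2$.

We have $t\ge t_0$ with probability tending to one. By Lemma~\ref{lem:transfer} and \textbf{A.1},
\begin{equation}\label{eq:near}
\operatorname{dist}\big((x_t,A_t,\chi_t),\Gamma\big)\to0\quad\text{in probability}.
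\end{equation}

\textbf{Part (a).} Extend $h_0$ to the right of $x_c$, and $h_1$ to the left of $x_c$, by their values at $x_c$. By \textbf{A.2} there is $c'>0$ such that $h_0\ge c'$ and $h_1\le-c'$ on $[\eta,1-\eta]$.

By \eqref{eq:near} and uniform continuity, $A_t-m_t-h_{\chi_t}(x_t)\to0$ in probability. It is bounded, so it also tends to zero in $L^1$. Condition on $t$ and $\F_t$, and use $d_t\to0$:
\begin{equation}\label{eq:balance}
(1-\pi_t)h_0(x_t)+\pi_th_1(x_t)\to0\quad\text{in }L^1 .
\end{equation}

Fix $\varepsilon>0$. By \eqref{eq:near},
\[
E\big[\pi_t1_{\{x_t\le x_c-\varepsilon\}}\big]=P(\chi_t=1,\ x_t\le x_c-\varepsilon)\to0 .
\]
Together with \eqref{eq:balance} and $h_0\ge c'$, this forces $P(x_t\le x_c-\varepsilon)\to0$. In the same way, $P(x_t\ge x_c+\varepsilon)\to0$. Thus $x_t\to x_c$, and \eqref{eq:balance} gives $\pi_t\to\pi^*$.

\textbf{Part (b).} For fixed $j$, the laws of $t+j$ and $t$ differ by at most $j/T$ in total variation. So $E|\pi_{t+j}-\pi^*|\to0$. Couple the indicators one at a time with independent Bernoulli$(\pi^*)$ variables. The expected total variation distance between the two laws in (b) is then at most $\sum_{j<k}E|\pi_{t+j}-\pi^*|$, which tends to zero.

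For the frequency, $T^{-1}\sum_{l<T}(\chi_l-\pi_l)$ is an average of martingale differences and has variance at most $1/T$. Also $T^{-1}\sum_{l<T}E|\pi_l-\pi^*|\to0$ by (a).

\textbf{Part (c).} Under $P_{\theta(t)\pm z}$, the variable $\bar\tau$ concentrates at $\bar\theta(t)\pm z$, which tends to $x_c\pm z$. By Lemma~\ref{lem:transfer}, the exceptional event of \textbf{A.1} has vanishing probability under these laws. On $\Gamma$, the label is $1$ to the right of $x_c$ and $0$ to its left.\eop

\subsection{Proofs for the two networks}

We use four standard facts.
\begin{itemize}
\item The empirical distribution function of $n$ i.i.d.\ variables is uniformly within $\varepsilon$ of the true one, except with probability at most $2e^{-2n\varepsilon^2}$ \cite{Mas}.
\item A function of $n$ independent variables, each of which can change it by at most $2/n$, is within $\varepsilon$ of its mean except with probability at most $2e^{-n\varepsilon^2/2}$ \cite{McD}.
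\item The laws Binomial$(l,p)$ and Poisson$(lp)$ differ by at most $lp^2$ in total variation (Le Cam's inequality).
\item A Galton--Watson tree with Poisson$(u)$ offspring has exactly $k$ vertices with probability $\Bo_k(u)=e^{-uk}(uk)^{k-1}/k!$ \cite{Dwa}.
\end{itemize}

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:static}:} We begin with a deterministic observation. Suppose $x\in(0,1)$ and $s\in[0,y]$ satisfy:
\begin{itemize}
\item[(i)] $xf(s)\le s$;
\item[(ii)] $s\le s'$ for every continuity point $s'\in(0,y)$ of $f$ with $xf(s')<s'$.
\end{itemize}
Then $s=s^0(x)$ or $s=s^1(x)$, for a branch that is defined at $x$.

Indeed, (i) says that $H(s)\ge x$. If $x<x_c$, this gives $s\ge s^0(x)$, and (ii) with $s'\downarrow s^0(x)$ gives equality. If $x\ge x_c$, then (i) and \textbf{B.1} give either $s\ge s^1(x)$, or $x=x_c$ and $s=s_0$. In addition, (ii) with $s'\downarrow s^1(x)$ gives $s\le s^1(x)$. This proves the observation.

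For each market we now construct events $\mathcal E_n(p)$ whose complements have $P_p$-probability $O(ne^{-\sqrt n/2})$, uniformly in $p\in J$. They will have the following property. Take outcomes in $\mathcal E_n(p_n)$ along any subsequence on which $p_n\to x$ and $L\to s$. Then $\bar\tau\to x$, statements (i) and (ii) hold, and
\[
A\to x^2+2x(1-x)q(s).
\]
By the observation and compactness, all outcomes in $\mathcal E_n(p)$ are then within $\varepsilon$ of the two curves, for large $n$ and all $p\in J$. This will prove the lemma.

\textbf{Case N.1.} The shortfall vector $\ell=y-X$ is the least fixed point in $[0,y]^n$ of the monotone map
\[
\Phi(\ell)_i=\tau_i\,\phi\big((W\ell)_i-K_i\big).
\]
Since $\phi$ is left-continuous, this fixed point is the increasing limit of the iterates of $\Phi$ started at $0$. Its average is $L$.

Let $\mathcal E_n(p)$ be the event
\[
\sup_z\Big|\frac1n\sum_i\tau_i1_{\{K_i\le z\}}-pP(K\le z)\Big|\le n^{-1/4}.
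\]
Its probability is controlled by the first fact above, applied after replacing $K_i$ by $+\infty$ whenever $\tau_i=0$. On this event $|\bar\tau-p|\le n^{-1/4}$. Since $\phi$ is monotone with values in $[0,y]$, integration over its level sets also gives
\[
\sup_s\Big|\frac1n\sum_i\tau_i\phi(s-K_i)-pf(s)\Big|\le yn^{-1/4}.
\]

For \emph{every} $\ell\in[0,y]^n$ we have $n^{-1}\sum_i((W\ell)_i-\bar\ell)^2\le y^2\Delta_n^2$. Therefore
\begin{equation}\label{eq:spectral}
|(W\ell)_i-\bar\ell|\le y\sqrt{\Delta_n}\quad\text{for all but at most }n\Delta_n\text{ indices }i .
\end{equation}
Put $\varepsilon_n=y(\sqrt{\Delta_n}+\Delta_n+n^{-1/4})$, which tends to zero. On $\mathcal E_n(p)$ we obtain, for all $\ell\in[0,y]^n$,
\begin{equation}\label{eq:sandwich}
pf(\bar\ell-\varepsilon_n)-\varepsilon_n\le\overline{\Phi(\ell)}\le pf(\bar\ell+\varepsilon_n)+\varepsilon_n .
\end{equation}

Apply the lower bound at the fixed point. The function $f$ is nondecreasing and left-continuous, hence lower semicontinuous, so (i) follows.

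For $s'$ as in (ii) and large $n$, we have $p_nf(s'+\varepsilon_n)+\varepsilon_n\le s'$. By the upper bound in \eqref{eq:sandwich} and induction, every iterate has average at most $s'$. So $L\le s'$, and (ii) follows.

By the observation, $s$ lies on a branch, and so $P(K=\psi(s))=0$ by \textbf{B.2}. By \eqref{eq:spectral}, apart from $o(n)$ agents, the less risky returns are $(k_s-s)/w_0+o(1)$, and the risky returns are $(K_i-s)^+/w_1+o(1)$. Note that $k_s-s>0$.

Fix $\varepsilon'>0$. For large $n$, a non-exceptional risky agent beats every non-exceptional less risky one if $K_i>\psi(s)+\varepsilon'$. It beats none of them if $K_i<\psi(s)-\varepsilon'$. Use \eqref{eq:A} and the definition of $\mathcal E_n(p_n)$, and let $\varepsilon'\downarrow0$. This gives the stated limit of $A$.

\textbf{Case N.2.} We use the exploration of Scalia-Tomba \cite{ST}, as in \cite{JLTV}. First reveal all $\tau_i$ and $K_i$. Then reveal the columns of $I$ one at a time. After the columns $j_1,\dots,j_l$ have been revealed, put
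\[
N_i(l)=\sum_{l'\le l}I_{ij_{l'}},\qquad\mathcal D_l=\{i:\tau_i=1,\ N_i(l)>K_i\}.
\]
Let $j_{l+1}$ be the smallest unused index in $\mathcal D_l$. If there is none, take the smallest unused index overall.

The columns, in this order, are i.i.d.\ and independent of the portfolios and the $K_i$. Let
\[
M=\min\{l:|\mathcal D_l|\le l\}.
\]
By induction, $\{j_1,\dots,j_l\}\subset\mathcal D_l$ for $l\le M$. Hence $\mathcal D_M=\{j_1,\dots,j_M\}$, and this is the default set. Thus $L=M/n$ and $N_i=N_i(M)$.

For fixed $l$, the triples $(\tau_i,K_i,N_i(l))$ are i.i.d., and $N_i(l)$ is Binomial$(l,D/n)$. Let $A(l)$ be the expression \eqref{eq:A} computed with $N_i(l)$ in place of $N_i$. Let $F_l$ be the number of risky agents with $N_i(l)\le K_i<N_i(l)+1$; we call these agents \emph{fragile}.

Changing one triple changes each of
\[
\bar\tau,\qquad|\mathcal D_l|/n,\qquad A(l),\qquad F_l/n
\]
by at most $2/n$. With $z=l/n$, their means are, up to a uniform error $O(1/n)$,
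\[
p,\qquad pf(z),\qquad p^2+2p(1-p)q(z),\qquad pf'(z)/D .
\]
The last expression uses the identity $f'(z)=D\,P(N\le K<N+1)$ for $N$ Poisson$(Dz)$.

Let $\mathcal E_n(p)$ be the event that all four quantities are within $n^{-1/4}$ of their means for every $l\le n$. The second fact above and a union bound give the required probability estimate.

The functions $f$ and $q$ are continuous. Taking $l=M$ gives $xf(s)=s$ and the stated limit of $A$. If $xf(s')<s'$, then $|\mathcal D_l|\le l$ for $l=\lfloor ns'\rfloor$ and large $n$. So $M\le ns'$, which proves (ii).\eop

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:networks}:}

\textbf{Part (a).} For $\eta<\min\{x_c,1-x_c\}$, Lemma~\ref{lem:static} gives \textbf{A.1} with the functions \eqref{eq:c}. A direct calculation gives
\[
h_\chi(x)=x(1-x)\big(2q(s^\chi(x))-1\big)+\frac{\eta(1-2x)}{\kappa}.
\]
Consider $h_0$ on $[\eta,x_c]$. Its first term is positive by \textbf{B.2}. Its second term is nonnegative for $x\le1/2$. For $1/2\le x\le x_c$, the first term is bounded below independently of $\eta$, so it dominates when $\eta$ is small. The argument for $h_1$ is symmetric.

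Thus \textbf{A.2} holds for small $\eta$, and Theorem~\ref{thm:crises} applies. Evaluating $h_0$ and $h_1$ at $x_c$ gives \eqref{eq:pi}. Lemmas~\ref{lem:static} and~\ref{lem:transfer}, together with $\bar\tau(t)\to x_c$, give $L_t-s_{\chi_t}\to0$.

\textbf{Part (b).} Fix $k$. We first show that, for every $\varepsilon>0$, the event
\begin{equation}\label{eq:av}
\big\{\,|Q_k-\Bo_k(\bar\tau f'(L))|>\varepsilon\,\big\}
\end{equation}
is negligible.

Work under $P_p$, and condition on the exploration up to step $M$. The columns of the solvent agents are still unrevealed, and are therefore i.i.d. Except with probability $O(ne^{-\sqrt n/2})$, there are at least $\eta n/4$ solvent agents and $DF_M/n=\bar\tau f'(L)+o(1)$, uniformly. Assume this. The constants below depend only on $k$, $D$ and $\eta$.

To decide whether $S_j=k$, reveal the column of $j$ and then the columns of newly defaulted agents. Stop after at most $k$ columns, and let $\mathcal S$ be the set of their indices.

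The probability that two of these columns share a lender is at most $k^2D^2/n$. The probability that $j$ is a lender in one of them is at most $kD/n$. Outside these events, each column brings down exactly its fragile lenders. Their numbers are i.i.d.\ Binomial$(F_M,D/n)$. Hence
\[
P(S_j=k)=\Bo_k(DF_M/n)+O(1/n).
\]

Let $j'\ne j$ be another solvent agent. Resample the columns in $\mathcal S$ independently, and explore from $j'$ in the modified matrix. This exploration has the correct law and is independent of the first. It agrees with the true exploration from $j'$ unless its set $\mathcal S'$ of columns meets $\mathcal S$.

An agent other than the starting one belongs to either set with probability at most $kD/n$. By independence,
\[
P(\mathcal S\cap\mathcal S'\neq\emptyset)\le\frac{2kD}n+n\Big(\frac{kD}n\Big)^2=O(1/n).
\]
So the indicators of $\{S_j=k\}$ and $\{S_{j'}=k\}$ have covariance $O(1/n)$, and $Q_k$ has conditional variance $O(1/n)$. By Chebyshev's inequality, the event \eqref{eq:av} has probability $O(1/n)$, uniformly in $p\in J$. It is therefore negligible.

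By Lemma~\ref{lem:transfer} and part (a),
\[
Q_k(t)-\Bo_k\big(x_cf'(s_{\chi_t})\big)\to0\quad\text{in probability}.
\]
In \textbf{N.2} the function $f$ is smooth, and by \textbf{B.1} the function $H$ has an interior local maximum at $s_0$. So $f(s_0)=s_0f'(s_0)$, that is, $x_cf'(s_0)=1$.

Calm rounds have probability tending to $1-\pi^*>0$, so we may condition on them. This gives $Q_k(t)\to\Bo_k(1)$. The asymptotic form follows from Stirling's formula.\eop

\end{document}
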